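# Shared Climbing Orders in Statistical Linkage Learning for Unitation-based Function Concatenations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Statistical Linkage Learning (SLL) infers the structure of a problem from pairwise statistics of a population. The individuals are often optimized by a hill climber, each in its own random order of genes. For some concatenations of unitation-based functions this leaves the genes pairwise independent. We ask how much of this failure is caused by redrawing the order. For individuals that share an order, we determine the largest covariance inside a block up to an absolute constant factor. It vanishes only for monotone functions and for functions that the climber cannot tell from parity. For bimodal functions, ridge functions of period four and almost all random functions, $O(k\log n)$ individuals optimized in batches reveal all blocks of length $k$ among $n$ genes. For the ridge functions with many blocks this is optimal, while individually drawn orders require $\Omega(k^4\log n)$ individuals.

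**Keywords:** evolutionary algorithm, linkage learning, hill climbing, problem decomposition, dependency structure matrix, population size

## 1. Introduction

### 1.1. Background

Several successful evolutionary algorithms measure the dependence of each pair of genes in a population and store the results in a dependency structure matrix (DSM) [2, 3]. The matrix tells them which genes should be mixed together. A uniformly random population carries no such information, so it is usually preprocessed by local search, e.g., by the First Improvement Hill Climber (FIHC).

Prusik, Frej and Przewozniczek [1] analyzed this procedure for concatenations of functions of unitation. They estimated the population size sufficient for a perfect decomposition. They also found *SLL-undecidable* functions, for which the optimized genes are pairwise independent. Their list consists of an infinite family of parity-like functions and five further examples, with blocks of length 5, 8, 16 and 36.

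In their model, the order in which FIHC visits the genes is drawn anew for every individual. The order is, however, chosen by the algorithm and is not a part of the problem. The objective of this work is to answer the following question: *which functions remain hard to decompose if individuals may share their climbing order?*

### 1.2. Related work

#### Population sizing

Population sizes for entropy-based model building were studied in [5], and the influence of hill climbing on model building in [6]. Rigorous estimates for FIHC-optimized populations were given in [7] for standard deceptive functions and in [1] for symmetric functions of unitation. The latter paper is the closest to ours. Like its authors, we use the fact that FIHC depends only on the monotonicity intervals of the function.

#### Pairwise independence

Concatenated parity functions are a known obstacle for methods based on pairs of genes [8]. Other pairwise independent benchmarks were constructed in [9, 10]. We show that, among non-monotone functions of unitation, the parity pattern is the only such obstacle that survives a change in how the orders are drawn.

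#### Perturbation-based linkage learning

Dependencies can also be found by comparing a solution with its perturbations [11, 12, 13]. In particular, the method of [12] compares the results of FIHC on two nearly identical strings, using one order for both. In our setting the starting points are independent, and the learner sees only the optimized individuals. We are not aware of an earlier analysis of shared orders in this setting.

### 1.3. Article contents

Our main result, Theorem 9, says that the largest covariance in a block lies between $\delta/2000$ and $\delta$, where $\delta$ is an explicit parameter of the function. The constants do not depend on the block length. Theorem 11 turns this into population sizes for every function with $\delta>0$.

Section 2 introduces the notation. Section 3 contains the proof of the main theorem. In Section 4 we give upper and lower bounds on the population size, and in Section 5 we apply them to four families of functions. Section 6 discusses a population that uses only one order. The last section concludes the work.

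## 2. Basic notions

Let $k\geq3$, $r\geq 2$ and $n=rk$. The $n$ binary genes are split in an unknown way into $r$ *blocks* of length $k$. The fitness is the sum, over the blocks, of $g(u)$, where $u$ is the *unitation* (the number of ones) of the block and $g:\{0,\dots,k\}\to\mathbb R$. As in [1, Section 5], we assume throughout that $g(j)\neq g(j+1)$. We denote the sign of $g(j+1)-g(j)$ by $\sigma_j$. Logarithms are natural unless a base is shown.

Given a starting string and an order of genes, FIHC flips the genes one by one and keeps a flip only if it increases the fitness. It repeats such passes until one of them changes nothing. Starting strings are always independent and uniform. Each block is optimized separately, in the order induced on it. Hence, for a fixed order, different blocks are stochastically independent.

**Definition 1.** A population has *individual orders* if each member is optimized in its own independent, uniformly random order. A *batch* is a set of individuals optimized in a common order.

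The DSM of [1] has entries $D(X,Y)=1-I(X,Y)/H(X,Y)$, where $I$ is the mutual information and $H$ the joint entropy. Two non-constant binary variables satisfy $D(X,Y)=1$ exactly when their covariance is zero. We will mostly work with covariances.

Following [1], a matrix gives a *perfect decomposition* if it ranks every pair from a common block as more dependent than every pair from different blocks. We say that it *recovers the blocks* if the pairs passing some threshold form a graph whose connected components are the blocks.

**Definition 2.**

1. The function $g$ is *monotone* if all $\sigma_j$ are equal, and *alternating* if $\sigma_j\neq\sigma_{j+1}$ for all $j$.
2. A point $u\in\{1,\dots,k-1\}$ is a *peak*, a *valley*, an *ascent* or a *descent* if $(\sigma_{u-1},\sigma_u)$ equals $(+,-)$, $(-,+)$, $(+,+)$ or $(-,-)$, respectively.
3. An ascent $u$ is *outer* if $g$ increases on $\{u,\dots,k\}$. A descent $u$ is *outer* if $g$ decreases on $\{0,\dots,u\}$. The other ascents and descents are *inner*.

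The alternating functions form the family in Example 3 of [1].

Let $K$ be a random variable such that $K-1$ is binomial with parameters $k-2$ and $\frac12$. We denote the probabilities of its types as follows.

| peak | valley | inner ascent | inner descent | outer ascent | outer descent |
|:-:|:-:|:-:|:-:|:-:|:-:|
| $\alpha$ | $\beta$ | $a_+$ | $a_-$ | $\omega_+$ | $\omega_-$ |

We also write
$$h_\pm=a_\pm+\omega_\pm,\qquad a=a_++a_-,\qquad h=h_++h_-,\qquad \Delta=h_+-h_-,$$
so that $\alpha+\beta+h=1$.

**Definition 3.** We put $\delta=\min\{h,\ 1-\omega_+,\ 1-\omega_-\}$.

Note that $h=0$ exactly for alternating functions, and $|\Delta|=1$ exactly for monotone ones. Likewise, $\delta=0$ if and only if $g$ is alternating or monotone.

Replacing $g(u)$ by $g(k-u)$ exchanges zeros with ones and the subscripts $+$ with $-$, and it preserves covariances. Thus every statement below has a mirror version.

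## 3. Theoretical analysis of a shared order

### 3.1. The result of a climb

Consider one block, with genes numbered $1,\dots,k$ in the order of climbing. Let $x$ be the starting string and $y$ the optimized one. We write
$$p_i=\mathbb P(y_i=1),\qquad c_{ij}=\operatorname{Cov}(y_i,y_j),\qquad \gamma=\max_{i<j}|c_{ij}|,\qquad J=x_2+\dots+x_k .$$

**Lemma 4.** *If $\sigma_J=+$, let $w$ be the smallest local maximum of $g$ greater than $J$. Then $y_1=1$, and the rest of $y$ arises by changing the first $w-J-1$ zeros among $x_2,\dots,x_k$ into ones.*

*If $\sigma_J=-$, let $w$ be the largest local maximum not exceeding $J$. Then $y_1=0$, and the first $J-w$ ones among $x_2,\dots,x_k$ are changed into zeros.*

*Proof.* Let $\sigma_J=+$. After the first step, gene 1 equals one and the unitation is $J+1$. Since $g$ increases on $\{J,\dots,w\}$, every later flip of a one is rejected, and flips of zeros are accepted until the unitation reaches $w$. There are $k-1-J\geq w-J-1$ zeros available, so this happens in the first pass. The other case is the mirror image. ∎

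We call the climb *upward* or *downward* accordingly, and *inner* if $0<w<k$. A gene $i\geq2$ that changes its value is *raised* or *lowered*. We will use two consequences of the lemma.

* **(A)** If gene $i$ is raised, then $y_1=\dots=y_i=1$.
* **(B)** Gene $i$ can be raised only if $x_i=0$ and $J+1$ is an ascent. For $i=2$ this is also sufficient. Given $x_i=0$, the variable $J+1$ is distributed as $K$, so gene $i$ is raised with probability at most $h_+/2$.

Let $I_+$ be the event that the climb is inner and upward. For $i\geq2$ let
$$\varphi_i^+=\mathbb P(I_+\text{ and gene }i\text{ is raised}).$$
For $2\leq i<k$ let $U_i^+$ be the event that gene $i$ is raised while $x_{i+1}=y_{i+1}=0$. Clearly $U_i^+\subset I_+$. We define $I_-$, $\varphi_i^-$ and $U_i^-$ by mirroring.

**Lemma 5.** *We have $\varphi_2^\pm=a_\pm/2$, $\varphi_k^\pm=0$ and $\varphi_i^\pm-\varphi_{i+1}^\pm=\mathbb P(U_i^\pm)$. Moreover, for $1\leq j<i\leq k$,*
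$$c_{ji}-c_{jk}=(1-p_j)\,\varphi_i^++p_j\,\varphi_i^- .\tag{1}$$

*Proof.* The first two equalities follow from (B) and (A).

Fix $2\leq i<k$ and let $\tau$ exchange $x_i$ with $x_{i+1}$. This map preserves $J$ and the uniform distribution. Suppose that $x_i\neq x_{i+1}$ and that the climb is, say, upward. The only zero in this pair keeps its rank among the zeros of $x_2,\dots,x_k$, so it is raised for both $x$ and $\tau x$ or for neither. In both cases $\tau$ changes the sign of $y_i-y_{i+1}$ and preserves all other coordinates of $y$.

If $x_i=x_{i+1}$, then $y_i-y_{i+1}$ equals $1$ on $U_i^+$, equals $-1$ on $U_i^-$, and vanishes elsewhere. Thus every $\tau$-invariant random variable $\xi$ satisfies
$$\mathbb E\big[(y_i-y_{i+1})\,\xi\big]=\mathbb E\big[\xi\,\mathbf 1_{U_i^+}\big]-\mathbb E\big[\xi\,\mathbf 1_{U_i^-}\big].\tag{2}$$

Take $\xi=\mathbf 1_{I_+}$. We have $\varphi_i^+=\mathbb E[(y_i-x_i)\xi]$ and $\mathbb E[(x_i-x_{i+1})\xi]=0$, so (2) gives $\varphi_i^+-\varphi_{i+1}^+=\mathbb P(U_i^+)$.

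Next take $\xi=y_j-p_j$ with $j<i$. By (A), $y_j=1$ on $U_i^+$ and $y_j=0$ on $U_i^-$. Hence
$$c_{ji}-c_{j,i+1}=(1-p_j)\,\mathbb P(U_i^+)+p_j\,\mathbb P(U_i^-).$$
Summing these equalities from $i$ to $k-1$ gives (1). ∎

Both terms on the right of (1) are nonnegative. Upward and downward climbs may cancel in a single covariance, but they cannot cancel in this difference.

### 3.2. Where dependencies appear

Depending on $g$, we will find a strongly dependent pair at the beginning, in the middle or at the end of the order.

**Lemma 6.** *We have $p_1=p_2=\frac{1+\Delta}2$ and $4c_{12}=1-\Delta^2-2\alpha$. Moreover,*
$$\max\{|c_{12}|,|c_{1k}|\}\geq\frac{(1-|\Delta|)^2\,h}{12}.$$

*Proof.* Realize $K$ as $1+x_3+\dots+x_k$, so that $J=K-1+x_2$. By Lemma 4, the pair $y_1y_2$ equals

* $11$ if $K$ is an ascent, and $00$ if $K$ is a descent;
* $00$ or $11$ if $K$ is a valley, according as $x_2=0$ or $x_2=1$;
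* $10$ or $01$ if $K$ is a peak, according as $x_2=0$ or $x_2=1$.

Hence $p_1=p_2=h_++\frac{\alpha+\beta}2=\frac{1+\Delta}2$ and $c_{12}=p_1(1-p_1)-\frac\alpha2$. This proves the two formulas.

Flipping $x_3$ preserves the uniform distribution and moves $K$ to a neighbouring point of $\{1,\dots,k-1\}$. A neighbour of a peak is a valley, an inner ascent or an inner descent, so $\alpha\leq\beta+a$. A neighbour of a valley is not a valley, so $\beta\leq\alpha+h$. Therefore $1-2h\leq2\alpha\leq1-h+a$.

Put $\kappa=1-|\Delta|$. Since $\Delta^2\leq|\Delta|h$, we obtain
$$\kappa h-a\leq4c_{12}\leq2h.\tag{3}$$
By (1), $4(c_{12}-c_{1k})=(1-\Delta)a_++(1+\Delta)a_-$, and so
$$\kappa a\leq4(c_{12}-c_{1k})\leq2a.\tag{4}$$
Multiplying the left inequality of (3) by $\kappa$ and adding the left inequality of (4), we get
$$\kappa^2h\leq4\kappa c_{12}+4(c_{12}-c_{1k})\leq12\max\{|c_{12}|,|c_{1k}|\}.\qquad∎$$

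This estimate is weak when nearly all climbs go in one direction. The next two lemmas cover that case.

**Lemma 7.** *If $a_+>\frac34$, then $\gamma\geq(4a_+-3)^2/512$.*

*Proof.* Let $t=(4a_+-3)/16$, so that $\varphi_2^+=\frac38+2t$. Let $j$ be the smallest index with $\varphi_j^+\leq\varphi_2^+-t$. It exists because $\varphi_k^+=0$, and $j\geq3$.

The event $U_{j-1}^+$ requires $x_{j-1}=x_j=0$. Thus $\varphi_j^+>\varphi_2^+-t-\frac14>0$, and so $j<k$. The events $U_{j-1}^+$ and $U_j^+$ are disjoint. Each requires that $x_j$ and at least one of $x_{j-1},x_{j+1}$ be zero, which has probability $\frac38$. Consequently,
$$\varphi_{j+1}^+>\varphi_2^+-t-\tfrac38=t.$$
Since $I_+$ is determined by $J$, we also have
$$1-p_j\geq\mathbb P(I_+,\,x_j=0)-\varphi_j^+=\mathbb P(I_+,\,x_2=0)-\varphi_j^+\geq\varphi_2^+-\varphi_j^+\geq t.$$
Now (1) gives $c_{j,j+1}-c_{jk}\geq t^2$, so $\gamma\geq t^2/2$. ∎

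**Lemma 8.** *If $\omega_+>h_-$, then $c_{k-1,k}\geq\frac14(1-\omega_+)(\omega_+-h_-)$.*

*Proof.* Let $\ell$ be the smallest number such that $g$ increases on $\{\ell,\dots,k\}$. Then $\omega_+=\mathbb P(K>\ell)$, and $\omega_+>0$ forces $\ell\leq k-2$. If $J\geq\ell$, then $y$ consists of ones. If $J<\ell$, the climb ends at unitation at most $k-3$, so by (A) neither of the last two genes is raised.

For $i\in\{k-1,k\}$ let $Z_i=\{J<\ell,\ x_i=0\}$. This event has probability $(1-\omega_+)/2$. We have $y_i=0$ exactly when $Z_i$ holds or gene $i$ is lowered. By the mirror version of (B),
$$\frac{1-\omega_+}2\leq\mathbb P(y_i=0)\leq\frac{1-\omega_++h_-}2 .$$

If gene $k$ is lowered, then $y_{k-1}=0$. On $Z_k$ we have $y_{k-1}=0$ whenever $x_{k-1}=0$. This covers at least half of $Z_k$, because changing $x_{k-1}$ from one to zero does not lead out of $Z_k$. Hence $\mathbb P(y_{k-1}=y_k=0)\geq\frac12\mathbb P(y_k=0)$, and
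$$c_{k-1,k}\geq\mathbb P(y_k=0)\Big(\frac12-\mathbb P(y_{k-1}=0)\Big)\geq\frac{1-\omega_+}2\cdot\frac{\omega_+-h_-}2.\qquad∎$$

### 3.3. Main theorem

**Theorem 9.** *For every $k\geq3$ and every $g$, the largest absolute covariance of two distinct genes of a block under a shared order satisfies*
$$\frac{\delta}{2000}\leq\gamma\leq\delta .$$
*In particular, the genes are pairwise independent if and only if $g$ is monotone or alternating.*

*Proof.* For the lower bound we may assume $\Delta\geq0$. If $\Delta\leq0.9$, Lemma 6 gives $\gamma\geq h/1200$. Otherwise $a_++(\omega_+-h_-)=\Delta>0.9$, and there are two cases.

* If $\omega_+-h_-\geq0.01$, Lemma 8 gives $\gamma\geq(1-\omega_+)/400$.
* If not, then $a_+>0.89$, and Lemma 7 gives $\gamma\geq0.56^2/512>1/2000$.

In every case $\gamma\geq\delta/2000$.

For the upper bound, note that $y$ consists of ones whenever $1+x_3+\dots+x_k$ is an outer ascent. Hence $|c_{ij}|\leq\mathbb P(y_j=0)\leq1-\omega_+$. By mirroring, $|c_{ij}|\leq1-\omega_-$.

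It remains to show that $|c_{ij}|\leq h$. For $2\leq i<j$ we have
$$c_{ij}=\operatorname{Cov}(y_i-x_i,\,y_j)+\operatorname{Cov}(x_i,\,y_j-x_j).$$
By (B), each term is at most $h/2$ in absolute value. For the first gene, (1), (3) and (4) give
$$-\tfrac34a\leq c_{1k}\leq c_{1j}\leq c_{12}\leq\tfrac12h.\qquad∎$$

**Remark 10.** No choice of orders removes the two exceptions. For monotone $g$ the result of FIHC is constant, and every gene can be optimized separately. For alternating $g$ only the first gene may change, so $y$ is uniform on the strings of one parity, whatever the order.

For symmetric $g$, i.e., when $g(u)=g(k-u)$, we have $\Delta=0$, and Lemma 6 gives the better bound $\gamma\geq h/12$. In this case all $p_i$ equal $\frac12$, so the covariance under individual orders is the average of the $c_{ij}$ over all pairs. Examples 4–6 of [1] are undecidable because this average vanishes, although its terms do not.

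## 4. Population size

### 4.1. Decomposition from batches

By Theorem 9, a sufficiently large batch exposes at least one pair of genes in every block. The following procedure collects such pairs.

> **Pseudocode 1.** *Decomposition with $B$ batches of size $m$ and a parameter $\theta>0$.*
>
> 1. Set $\Gamma_{ij}=0$ for all pairs of genes. Let each gene form its own cluster.
> 2. Repeat $B$ times:
>    * choose an order and optimize $m$ new individuals in this order;
>    * compute the unbiased sample covariances $\hat c_{ij}$ of this batch;
>    * replace $\Gamma_{ij}$ by $\max\{\Gamma_{ij},|\hat c_{ij}|\}$;
>    * let the clusters be the components of the graph with edges $\{i,j\}$ such that $\Gamma_{ij}>\theta/2$.

We consider two ways of choosing the orders. *Random* batch orders are independent and uniform. *Guided* orders use the current clusters. In odd-numbered batches, one representative of each cluster is visited before all the remaining genes. In even-numbered batches, the clusters are visited one after another.

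**Theorem 11.** *Let $g$ be neither monotone nor alternating, let $0<\varepsilon<1$, and let*
$$m=2\left\lceil\frac2{\theta^2}\log\frac{2Bn^2}{\varepsilon}\right\rceil .$$
*Each of the following holds with probability at least $1-\varepsilon$.*

1. *If $\theta\leq\gamma$, the orders are random and $B=\lceil k\log(4n/\varepsilon)\rceil$, then the final clusters are the blocks.*
2. *If $\theta\leq\gamma$, the orders are random and $B=\lceil\binom k2\log(nk/\varepsilon)\rceil$, then $\Gamma$ gives a perfect decomposition.*
3. *If $\theta\leq\max\{|c_{12}|,|c_{1k}|\}$, the orders are guided and $B=2(k-1)$, then the final clusters are the blocks.*

*Proof.* The sample covariance is a U-statistic of order two, with kernel $\frac12(y_i-y_i')(y_j-y_j')\in[-\frac12,\frac12]$. By Hoeffding's inequality for U-statistics [14, Section 5], it deviates from its mean by at least $t$ with probability at most $2\exp(-2\lfloor m/2\rfloor t^2)$.

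We apply this with $t=\theta/2$ to each batch, conditionally on its order and on the previous batches. By a union bound, with probability at least $1-\varepsilon/2$ all $B\binom n2$ errors are smaller than $\theta/2$. Assume that this happens. Then $\Gamma_{ij}<\theta/2$ for genes in different blocks. Also, any pair whose true covariance in some batch is at least $\theta$ in absolute value becomes an edge.

(1) Fix two positions at which the maximum $\gamma$ is attained. In a given block, the genes occupying these positions form $B$ independent uniform pairs, and all of them become edges. A fixed set of $t\leq k/2$ genes contains exactly one end of a uniform pair with probability $t(k-t)/\binom k2\geq t/k$. Thus the pairs fail to connect the block with probability at most
$$\sum_{t\geq1}\big(ke^{-B/k}\big)^t\leq\frac{\varepsilon}{3r}.$$
A union bound over the $r$ blocks completes this case.

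(2) The probability that some pair from a common block never occupies these positions is at most $r\binom k2\exp\big(-B/\binom k2\big)\leq\varepsilon/2$.

(3) Consider a block that still consists of at least two clusters. In an odd-numbered batch its first two genes lie in different clusters. In an even-numbered batch its first and last genes do. Hence either every odd-numbered batch or every even-numbered batch reduces the number of clusters in each unfinished block. No block needs more than $k-1$ reductions. ∎

For fixed $\varepsilon$, the choice $\theta=\delta/2000$ recovers the blocks from $O(\delta^{-2}k\log^2n)$ individuals and gives a perfect decomposition from $O(\delta^{-2}k^2\log^2n)$ individuals.

If $h$ and $1-|\Delta|$ are bounded away from zero, Lemma 6 allows a constant $\theta$ in part 3. The blocks are then recovered from
$$O(k\log n)$$
individuals. As for the usual DSM, each individual costs $O(n)$ fitness evaluations and $O(n^2)$ arithmetic operations.

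### 4.2. Lower bounds

We compare these sizes with two lower bounds, both obtained by standard information-theoretic arguments. The first concerns any method that sees only optimized individuals. Let $L$ be the length of the longest run of equal signs in $\sigma_0,\dots,\sigma_{k-1}$.

**Theorem 12.** *Suppose that a method observes only $s$ optimized individuals, whose orders it may choose adaptively. If it finds the blocks with probability at least $\frac12$ for every partition, then*
$$s\geq\frac{(k-1)\log_2(r/e)-1}{8L}.$$

*Proof.* We measure entropy in bits. Let $\lambda(y)$ be the length of the initial run of equal symbols of an optimized block $y$, read in the order of climbing. By (A), the starting string agrees with $y$ outside this run. Hence $y$ has probability at most $2^{\lambda(y)-k}$, and $H(y)\geq k-\mathbb E\lambda$.

Extend $x_2,\dots,x_k$ to an infinite sequence of fair coin tosses. Let $N_0$ and $N_1$ be the waiting times for the $L$th zero and the $L$th one. At most $L-1$ genes are raised or lowered, so $\lambda\leq N_0$ for an upward climb and $\lambda\leq N_1$ for a downward one. Therefore $\mathbb E\lambda\leq\mathbb EN_0+\mathbb EN_1=4L$.

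Split the genes into $k$ fixed groups of size $r$. Draw the partition uniformly from the $(r!)^{k-1}$ partitions in which each block meets each group once. Given the partition, the previous individuals and the random choices of the method, a new individual has entropy at least $n-4Lr$. It therefore adds at most $4Lr$ bits of information about the partition. Fano's inequality [15] gives
$$4Lrs+1\geq\tfrac12(k-1)\log_2r!\geq\tfrac12(k-1)\,r\log_2(r/e).$$
The claim follows because $r\geq2$. ∎

The second bound concerns individual orders and non-monotone $g$. Here the genes of a block are exchangeable. Let $p$ be their mean, $\rho$ the correlation coefficient of two of them, and $W$ the unitation of the optimized block. Then
$$\operatorname{Var}W=kp(1-p)\big(1+(k-1)\rho\big).\tag{5}$$

**Lemma 13.** *Consider $s$ individuals with individual orders. Let each entry of a matrix be computed, by a common rule, from the values of the two corresponding genes in the population. If the matrix recovers the blocks with probability at least $\frac12$, then*
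$$s\rho^2\geq\log\frac r{4k^2}.$$

*Proof.* Fix a gene $i$ and one gene from each of the other $r-1$ blocks. For $j\neq i$ in the block of $i$, let $E_j$ be the event that $j$ is ranked strictly closer to $i$ than all these $r-1$ genes. Recovery implies that some $E_j$ holds.

Let $P$ be the joint distribution, over the population, of the $r+1$ genes involved in $E_j$. Let $Q$ be the distribution under which all their values are independent with mean $p$. By symmetry, $Q(E_j)\leq1/r$.

The only dependent pair under $P$ is $\{i,j\}$. The $\chi^2$-divergence of two binary variables from the product of their marginals is $\rho^2$, so $\mathbb E_Q(dP/dQ)^2=(1+\rho^2)^s$. The Cauchy–Schwarz inequality yields $P(E_j)\leq(e^{s\rho^2}/r)^{1/2}$. Summing over $j$, we get $\frac12\leq k\,(e^{s\rho^2}/r)^{1/2}$. ∎

The lemma covers the DSM of [1] as well as covariances and their maxima over parts of the population. It also applies to perfect decomposition, which implies recovery.

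## 5. Four examples of how to apply the bounds

The asymptotic lower bounds in this section refer to $k\to\infty$ with $r\geq k^3$. In this range Lemma 13 gives $s=\Omega(\rho^{-2}\log n)$.

### 5.1. Bimodal deceptive functions

The bimodal function of even order $k\geq6$ has valleys at $1$ and $k-1$ and a peak at $k/2$. The distribution computed in [1, Section 4.1] gives
$$\rho=-\frac{1-k2^{2-k}}{k-1},$$
so individual orders require $\Omega(k^2\log n)$ individuals.

For a shared order we have $\Delta=0$ and $\alpha=2^{2-k}\binom{k-2}{k/2-1}\leq\frac38$. By Lemma 6, $c_{12}\geq\frac1{16}$, so $O(k\log n)$ individuals suffice.

### 5.2. Ridge functions

Let $k$ be divisible by four. The function ridge-$k_4$ of [1] has the periodic sign sequence $-,-,+,+,\dots$. Its ascents and descents are the odd points, so $h=\frac12$, $\Delta=0$ and $L=2$. Theorem 11(3) applies with $\theta=\frac1{24}$, and Theorem 12 gives a matching lower bound. Thus **the optimal population size is $\Theta(k\log n)$, and pairwise statistics of batches attain it.**

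For individual orders, let $Y$ be the odd one of the numbers $J$ and $J+1$. Then $\mathbb P(Y=u)=2^{1-k}\binom ku$ for odd $u$. The climb ends at the multiple of four nearest to $Y$, i.e., $W=Y-\sin(\pi Y/2)$. We have $\mathbb EW=k/2$ and $\mathbb E(Y-k/2)^2=k/4$. Taking imaginary parts at $z=\sqrt{-1}$ in the identity
$$\sum_{u=0}^k2^{-k}\binom ku\Big(u-\frac k2\Big)z^u=\frac k2\cdot\frac{z-1}{z+1}\Big(\frac{1+z}2\Big)^k$$
gives $\mathbb E[(Y-k/2)\sin(\pi Y/2)]=k(-\frac14)^{k/4}$. Hence $\operatorname{Var}W=\frac k4+1-2k(-\frac14)^{k/4}$, and by (5),
$$\rho=\frac{4\big(1-2k(-\frac14)^{k/4}\big)}{k(k-1)}.$$
This equals $0$ for $k=8$ and $\frac1{24}$ for $k=12$, in agreement with [1]. By Lemma 13, individual orders require $\Omega(k^4\log n)$ individuals.

### 5.3. An infinite family of SLL-undecidable functions

For an integer $t\geq2$ let $k=4t^2$ and
$$g(u)=-\Big|\,\big|u-\tfrac k2\big|-t\,\Big|.$$
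The cases $t=2$ and $t=3$ have the monotonicity of Examples 5 and 6 of [1]. The climb ends at $\frac k2-t$ or $\frac k2+t$ with equal probabilities. Thus $\operatorname{Var}W=t^2=\frac k4$, and (5) gives $\rho=0$. All these functions are therefore SLL-undecidable.

For a shared order we have $\Delta=0$ and $\alpha=O(k^{-1/2})$. The correlation of the first two genes tends to one, and $O(k\log n)$ individuals recover the blocks.

### 5.4. Random functions

The gain is not limited to specially designed functions. Let $g(0),\dots,g(k)$ be independent samples from a continuous distribution. Each point of $\{1,\dots,k-1\}$ is an ascent with probability $\frac16$ and a descent with probability $\frac16$, so $\mathbb Eh=\frac13$ and $\mathbb E\Delta=0$.

These events are independent for points at distance at least three. The variances of $h$ and $\Delta$ are therefore at most $5\max_u\mathbb P(K=u)=O(k^{-1/2})$. Moreover, $\mathbb P(L\geq t)\leq2k/(t+1)!$. Hence, with probability tending to one,
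$$h\geq\tfrac14,\qquad|\Delta|\leq\tfrac12,\qquad L\leq\log k.$$
For such $g$, a population of size $O(k\log n)$ suffices. By Theorem 12 this is optimal up to a factor $O(\log k)$.

On the other hand, a climb changes the unitation by at most $L$. So $|p-\frac12|\leq L/k$, and the standard deviation of $W$ differs from $\sqrt k/2$ by at most $L$. By (5), $\rho=O(k^{-3/2}\log k)$. Individual orders thus require $\Omega(k^3\log n/\log^2k)$ individuals.

Table 1 shows the effect for particular functions from [1]. Its last column is $1-2\alpha/(1-\Delta^2)$, as given by Lemma 6.

**Table 1.** Correlation coefficients of dependent genes, computed from the exact formulas.

| function | individual orders, any pair | shared order, first two genes |
|:--|--:|--:|
| bimodal-6 | −0.125 | 0.250 |
| bimodal-10 | −0.107 | 0.453 |
| bimodal-100 | −0.010 | 0.839 |
| ridge-$12_4$ | 0.042 | 0.531 |
| Examples 1 and 2 ($k=5$) | 0 | 0.429 |
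| Example 4 ($k=8$) | 0 | 0.375 |
| Example 5 ($k=16$) | 0 | 0.511 |
| Example 6 ($k=36$) | 0 | 0.676 |

## 6. What can be said with a single order

The simplest change to the procedure of [1] is to draw one order for the whole population. We return to the notation of Section 3 and let $G$ be the graph on $\{1,\dots,k\}$ whose edges are the pairs with $c_{ij}\neq0$.

**Theorem 14.** *If $g$ is neither monotone nor alternating, then $G$ has at most two connected components. Moreover, in every partition of the block into two or more clusters, some two clusters are stochastically dependent.*

*Proof.* If $a=0$, then $c_{12}=\dots=c_{1k}$ by Lemma 5. This value is nonzero by Lemma 6, so $G$ is connected and both claims hold.

Let $a>0$. Then $g$ has a peak. FIHC leaves every string of this unitation unchanged, so $0<p_j<1$ for all $j$. Let $M$ be the largest $i$ with $\varphi_i^++\varphi_i^->0$. Then $2\leq M<k$.

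Suppose that an inner upward climb raises some gene and ends at $w$. Then $\sigma_{w-2}=\sigma_{w-1}=+$. For each $2\leq i\leq w$ the event $U_i^+$ is nonempty: take $x_2=\dots=x_{i-1}=1$, $x_i=x_{i+1}=0$, and $w-i$ ones among the later genes. In particular $w\leq M$. If the climb raises gene $M$, then (A) forces $w=M$.

Together with the mirror argument, this shows three things:

* $\mathbb P(U_i^+\cup U_i^-)>0$ exactly for $2\leq i\leq M$;
* $y=1^M0^{k-M}$ on $U_M^+$;
* $y=0^M1^{k-M}$ on $U_M^-$.

By Lemma 5,
$$c_{12}>\dots>c_{1M}>c_{1,M+1}=\dots=c_{1k}.$$
Thus the set of genes $j\geq2$ not adjacent to gene 1 is empty, is a singleton, or equals $T=\{M+1,\dots,k\}$. Only the last case with $|T|\geq2$ needs attention.

For $i>M$ the events $U_i^\pm$ are empty, so exchanging $x_i$ with $x_{i+1}$ just exchanges $y_i$ with $y_{i+1}$. Hence the distribution of $y$ is invariant under permutations of $T$. Formula (2) with $i=M$ and $\xi=y_k-p_k$ gives
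$$c_{Mk}-c_{M+1,k}=-p_k\,\mathbb P(U_M^+)-(1-p_k)\,\mathbb P(U_M^-)<0.$$
Therefore $T$ is a clique, or all its genes are adjacent to gene $M$. This proves the first claim.

Now suppose that the block is partitioned into at least two pairwise independent clusters. Each is a union of components of $G$, so there are exactly two, and the support of $y$ is a product set. Let $w$ be a peak. Choose one gene in each cluster and place $w-1$ ones among the other $k-2$ genes. Setting exactly one of the two chosen genes to one gives a string in the support. By the product structure, so does setting both. The resulting string has unitation $w+1$ and is not a local optimum, a contradiction. ∎

**Remark 15.** The original Linkage Tree [4] repeatedly merges the two clusters with the smallest distance $D$, computed from their joint distributions. Clusters in different blocks have distance one. By Theorem 14, a pair at a smaller distance exists as long as some block is unfinished. There are finitely many pairs of clusters, and their empirical distances converge to the true ones. Hence, with a single shared order, the probability that all blocks are nodes of the tree tends to one as the population grows.

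We do not know whether $G$ is always connected. If it is, the same conclusion holds for trees built by averaging the pairwise entries of the DSM.

## 7. Conclusions

SLL-undecidability of non-monotone functions of unitation has two causes. One is the parity pattern, which no choice of orders can expose. The other is averaging over orders, and it disappears when individuals are optimized in batches. The same averaging weakens the dependencies of typical functions. Avoiding it reduces the population needed to recover the blocks by a factor of order $k^3$ for ridge-$k_4$, and by a factor of order at least $k^2/\log^2k$ for random functions.

These gains are asymptotic, and we have not optimized the constants or run experiments. Sharing the order does not help with standard deceptive functions, for which the distribution of the optimized block is the same for every order. Future work includes testing batches inside SLL-using optimizers and extending the analysis to plateaus and overlapping blocks.
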